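# Exact Sampling of Spectrally Sparse Signals on Random Graphs: Irreducibility of the Characteristic Polynomial without the Riemann Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph signal with $k$ known frequencies can be interpolated from $k$ nodes exactly when the corresponding minor of the eigenvector matrix is nonzero. We prove that for an Erdős–Rényi graph with any fixed edge probability, with probability tending to one, all of these minors are nonzero simultaneously. Hence any $k$ nodes recover any $k$-spectrally sparse signal with known support, and any $2k$ nodes do so when the support is unknown. This follows from our main theorem: the characteristic polynomial of the adjacency matrix is irreducible over $\mathbb Q$, and its Galois group contains the alternating group. Irreducibility for random matrices with two-valued entries was conjectured by Babai and by Vu and Wood, and earlier proofs assume the extended Riemann hypothesis. Ours is unconditional. Its key step shows that, modulo several primes and in suitable coordinates, the neighborhood of a node behaves like a uniformly random vector.

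**Keywords:** graph signal processing, sampling, random graphs, characteristic polynomial, Galois group, entropy

## 1 Introduction

Let $A=V\Lambda V^\top$ be the adjacency matrix of an undirected graph on $N$ nodes, with $V$ orthogonal. In selection sampling, a signal with frequency support $\mathcal K$ is observed on a node set $\mathcal S$. When $|\mathcal S|=|\mathcal K|$, reconstruction is possible if and only if the submatrix $V_{\mathcal S,\mathcal K}$ is invertible.

Hashemi, Shafipour, Vikalo and Mateos [1] observe that random selection does not guarantee this condition and that checking it is expensive. They propose an iterative selection rule and compare success rates on Erdős–Rényi graphs, as Chen et al. [2] had done for random selection. We ask whether, on a large graph of this kind, the condition can fail at all.

A union bound is of little use here. There are about $4^N/\sqrt N$ pairs $(\mathcal S,\mathcal K)$, while degeneracies such as isolated nodes already have probability above $2^{-N}$ at edge probability $1/2$.

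### 1.1 Related work

For the Fourier matrix of prime order, all minors are nonzero by Chebotarëv's theorem; see [3]. Random graphs have simple spectrum [4], and their eigenvectors have no zero entries [5], which is the case $k=1$.

Emmrich [6] showed that a large Galois group of the characteristic polynomial forces all minors to be nonzero. His application to random matrices relies on Eberhard [7], who proved irreducibility and a large Galois group for matrices with independent entries under the extended Riemann hypothesis (ERH). Eberhard, who credits the conjecture to Babai and to Vu and Wood, also gave an unconditional proof for entries that are uniform modulo a product of four primes. That requires at least 210 possible values.

For symmetric $\pm1$ matrices, irreducibility was proved under ERH in [8]. Unconditional results for two-valued entries exclude factors of low degree [9].

### 1.2 Contribution

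We prove irreducibility and a large Galois group for Erdős–Rényi graphs with no unproved hypothesis, and deduce the sampling theorem.

**Table 1.** Characteristic polynomials of random matrices.

| Model | Assumption | Conclusion |
|---|---|---|
| independent entries [7] | ERH, or uniformity modulo four primes | irreducible, large Galois group |
| symmetric $\pm1$ [8] | ERH | irreducible |
| Erdős–Rényi [9] | none | no factor of bounded degree |
| Erdős–Rényi, this paper | none | irreducible, large Galois group |

We compare factorizations modulo several primes, a strategy due to Bary-Soroker and Kozma [10] and applied to matrices in [7]. The obstacle is that a $0/1$ column is far from uniform modulo these primes. Our main new ingredient, Proposition 3, says that it can nevertheless be treated as uniform in a basis adapted to the rest of the matrix.

The proof uses the polynomial Freiman–Ruzsa theorem [11, 12]. It also adapts three familiar techniques: counting coincidences during an exposure process [13], conditioning to remove correlations [14], and Fourier estimates for moments of random symmetric matrices [15].

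### 1.3 Organization

Section 2 collects notation and quoted results. Section 3 states the main theorems. Section 4 derives the first of them from five propositions, and Section 5 concludes. The propositions are proved in the appendices.

## 2 Preliminaries

### 2.1 Notations

Fix $q\in(0,1)$. Let $A$ be the adjacency matrix of $G(N,q)$, put $n=N-1$, and write
$$A=\begin{pmatrix}B&u\\u^\top&0\end{pmatrix}.$$
The vector $u$ has independent Bernoulli$(q)$ entries and is independent of $B$. Throughout, $n$ is sufficiently large. Constants $c,C>0$ depend only on $q$ unless stated otherwise. Logarithms are natural.

Let $\mathcal P$ be the set of the twelve primes from 17 to 61. Put
$$m=\prod_{p\in\mathcal P}p,\qquad \Gamma=\bigoplus_{p\in\mathcal P}\mathbb F_p^n,\qquad \kappa=\max_{t\not\equiv0\ (m)}|1-q+q\,\mathrm e(t/m)|,$$
where $\mathrm e(t)=e^{2\pi it}$. Note that $1/2<\kappa<1$.

The letter $p$ always denotes an element of $\mathcal P$, and $P$ a monic irreducible polynomial over $\mathbb F_p$. We write $\chi_A$ for the characteristic polynomial, $H$ for Shannon entropy and $I$ for mutual information. The *weight* of a vector is its number of nonzero entries.

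### 2.2 Spectrally sparse graph signals

The graph Fourier transform of $x\in\mathbb R^N$ is $\bar x=V^\top x$. The signal is *$k$-spectrally sparse* if $\bar x$ has weight at most $k$. If $\bar x$ is supported on $\mathcal K$, the samples are $x_{\mathcal S}=V_{\mathcal S,\mathcal K}\bar x_{\mathcal K}$.

### 2.3 Quoted results

For $\Gamma$-valued random variables, let $d(X,Y)=H(X'-Y')-\frac12H(X)-\frac12H(Y)$, where $X',Y'$ are independent copies of $X,Y$.

**(F1) Polynomial Freiman–Ruzsa** [12]. For all $X,Y$ there is a subgroup $\Delta\le\Gamma$ whose uniform distribution $U_\Delta$ satisfies $d(X,U_\Delta)\le C\,d(X,Y)$. The constant depends only on $m$.

We have $d(X,U_\Delta)=H(X\bmod\Delta)+\frac12(\log|\Delta|-H(X))$ and $H(X)\le H(X\bmod\Delta)+\log|\Delta|$. Therefore
$$H(X\bmod\Delta)\le 2C\,d(X,Y),\qquad \log|\Delta|\le H(X)+2C\,d(X,Y).\tag{1}$$

**(F2) Entropic Balog–Szemerédi–Gowers** [11, Appendix A]. For jointly distributed $X,Y$, the distance $d$ between their conditional laws given $X+Y$ has expectation at most
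$$3I(X;Y)+2H(X+Y)-H(X)-H(Y).$$

**(F3) Weil's bound** (see [16]). If $\vartheta$ is a nonprincipal Dirichlet character of $\mathbb F_p[x]$ whose modulus has degree at most $n$, then $|\sum_{\deg P=d}\vartheta(P)|\le(n+2)p^{d/2}/d$.

**(F4) Divisors** [17]. A uniform monic polynomial of degree $n$ over $\mathbb F_p$ has a divisor of a given degree $1\le d\le n/2$ with probability $O(d^{-0.086})$.

**(F5) Factors of bounded degree** [9], based on [18]. For every fixed $L$, the probability that $\chi_A$ has a nonconstant rational factor of degree at most $L$ tends to zero.

**(F6) Jordan's theorem** [19]. A primitive subgroup of $\mathrm{Sym}(N)$ that contains a cycle of prime length at most $N-3$ contains $\mathrm{Alt}(N)$.

## 3 Sampling on Erdős–Rényi Graphs

**Theorem 1.** *For every fixed $q\in(0,1)$, with probability tending to one as $N\to\infty$, the polynomial $\chi_A$ is irreducible over $\mathbb Q$ and its Galois group contains $\mathrm{Alt}(N)$.*

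*Proof.* See Section 4.4. ∎

**Theorem 2.** *With probability tending to one, every square submatrix of $V$ is invertible. On this event the following hold for all $k$.*

1. *Any $k$ nodes determine a $k$-spectrally sparse signal whose support is known.*
2. *If $2k\le N$, any $2k$ nodes determine a $k$-spectrally sparse signal whose support is unknown, and no smaller set does so for all such signals.*
3. *For every $x\ne0$, the weights of $x$ and $\bar x$ sum to at least $N+1$.*

*Proof.* We use Emmrich's argument [6] on the event of Theorem 1. By irreducibility, there is a vector $v(t)\in\mathbb Q[t]^N$ such that $v(\lambda)$ spans the eigenspace of $\lambda$ for every eigenvalue $\lambda$.

Suppose that $\det(v_i(\lambda))_{i\in\mathcal S,\lambda\in\mathcal K}=0$. The Galois group is transitive on sets of $|\mathcal K|$ eigenvalues, so this determinant vanishes for every $\mathcal K$ of that size. The rows of $V$ indexed by $\mathcal S$ are then dependent, which is impossible.

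Items 1 and 3 follow directly. For item 2, apply item 3 to the difference of two candidate signals. Conversely, some nonzero $2k$-spectrally sparse signal vanishes on any given $2k-1$ nodes, and it is a difference of two $k$-spectrally sparse signals. ∎

**Remark 1.** Theorem 2 concerns exact samples. It gives no bound on condition numbers, so the choice of nodes still matters in the presence of noise.

## 4 Reduction Modulo Primes

### 4.1 Adapted coordinates

The following lemma is classical.

**Lemma 1.** *If $M$ is a symmetric matrix over $\mathbb F_p$, then $\mathbb F_p^n$ is an orthogonal direct sum of primary cyclic $\mathbb F_p[M]$-modules. Symmetric matrices form at most $(2p^2)^n$ classes under orthogonal conjugation.*

*Proof.* The primary components are mutually orthogonal. On a component with minimal polynomial $P^e$, the symmetric form $y^\top P(M)^{e-1}z$ is nonzero. As $p$ is odd, some $v$ has $v^\top P(M)^{e-1}v\ne0$. The unique minimal submodule of $\mathbb F_p[M]v$ then lies outside the radical, so $\mathbb F_p[M]v$ is nondegenerate. Split it off and repeat.

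A cyclic summand of dimension $d$ is determined up to isometry by its minimal polynomial and the numbers $v^\top M^iv$ for $i<d$. There are at most $2^n$ sequences of dimensions. ∎

Fix one representative of each class, and let $M_p$ represent $B\bmod p$. Given $B$, choose $\psi_p$ uniformly among the orthogonal matrices with $B=\psi_pM_p\psi_p^\top$ over $\mathbb F_p$. Make these choices independently of each other and of $u$. Define
$$M=(M_p)_p,\qquad \varphi(u)=(\psi_p^\top u)_p\in\Gamma,\qquad \nu_j=\varphi(e_j),$$
where $e_j$ is the $j$th standard basis vector.

The tuple $M$ takes at most $e^{C_0n}$ values. For a permutation matrix $\Pi$, the pair $(\Pi B\Pi^\top,\Pi\psi)$ has the same law as $(B,\psi)$. Hence $\nu_1,\dots,\nu_n$ are exchangeable given $M$. Finally, $\chi_A\bmod p$ is the characteristic polynomial $F_p$ of
$$\begin{pmatrix}M_p&y_p\\y_p^\top&0\end{pmatrix}\tag{2}$$
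at $y=\varphi(u)$.

### 4.2 The last column behaves like a uniform vector

We first show that prescribing $\psi_p$ on a subspace is very unlikely.

**Proposition 1.** *There are $c_0,r_0>0$ with the following property. Fix an $n\times n$ matrix $M'$ over $\mathbb F_p$, a subspace $\mathcal W\le\mathbb F_p^n$ of dimension $r\ge r_0$, and a linear map $\psi_0:\mathcal W\to\mathbb F_p^n$. The probability that $\psi_0$ extends to an invertible $\psi$ with $B\psi=\psi M'$ is at most $e^{-c_0rn}$.*

*Proof.* See Appendix A. ∎

It follows that a bounded number of the $\nu_j$ have a sum of nearly full entropy, even given substantial side information.

**Proposition 2.** *Let $0<\sigma<1/2$ and $K=2^{\lceil(\log m)/\sigma\rceil}$. Let $Z$ be a finite-valued random variable that determines $M$ and satisfies $H(Z)\le3\sigma n^2\log m$. Suppose that a fixed family of at least $(1-\sigma)n$ of the $\nu_j$ is exchangeable given $Z$. If $X$ is a sum of $K$ distinct members of this family and $n\ge n_0(\sigma)$, then*
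$$H(X\mid Z)\ge\log|\Gamma|-C\sigma n.$$

*Proof.* See Appendix B. ∎

The next proposition turns this estimate, which has a linear error term, into a comparison of probabilities.

**Proposition 3.** *For every $\eta>0$ there is $\tau>0$ such that the following holds for large $n$. If each value of $M$ is assigned a set $T(M)\subseteq\Gamma$ with $|T(M)|\le\tau|\Gamma|$, then $\Pr\{\varphi(u)\in T(M)\}\le\eta$.*

*Proof.* See Appendix C. ∎

### 4.3 Factorization for a uniform last column

Call $M$ *$b_0$-regular* if, for every $p$, the minimal polynomial $h$ of $M_p$ satisfies
$$\deg h\ge n-b_0,\qquad \sum_{P\mid h}\deg P\cdot p^{-\deg P}\le b_0.$$

**Proposition 4.** *For every $\eta>0$ there is $b_0$ such that, for large $n$, $M$ is $b_0$-regular with probability at least $1-\eta$.*

*Proof.* See Appendix D. ∎

For $L>b$, call a tuple $(F_p)_p$ of monic polynomials of degree $N$ *$(b,L)$-good* if it has three properties.

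- **(G1)** Each $F_p$ is the product of a polynomial of degree at most $b$ and a squarefree polynomial coprime to it.
- **(G2)** For each $p$ there is a prime $\ell\in[L,N/2]$ such that exactly one irreducible factor of $F_p$ has degree divisible by $\ell$, and that degree equals $\ell$.
- **(G3)** There is no integer $d\in[L,N/2]$ such that every $F_p$ has a divisor of degree in $[d-b,d]$.

**Proposition 5.** *For all $b_0,\tau>0$ there are $L>b$ such that, for large $n$ and every $b_0$-regular $M$, the characteristic polynomials of (2) form a $(b,L)$-good tuple for all but at most $\tau|\Gamma|$ values of $y\in\Gamma$.*

*Proof.* See Appendix E. ∎

### 4.4 Proof of Theorem 1

Fix $\eta>0$. Take $\tau$ from Proposition 3, $b_0$ from Proposition 4, and then $b,L$ from Proposition 5. For regular $M$, let $T(M)$ be the exceptional set of Proposition 5. Otherwise let it be empty.

With probability at least $1-2\eta-o(1)$, the tuple $(\chi_A\bmod p)_p$ is good and, by (F5), $\chi_A$ has no nonconstant rational factor of degree at most $L$. We work on this event. A repeated rational factor would contradict (G1), so $\chi_A$ has $N$ distinct roots. Let $G$ be its Galois group.

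For each $p$, choose a prime ideal above $p$ in the splitting field and a lift $g_p\in G$ of its Frobenius automorphism. Consider the roots that reduce to roots of the squarefree factor in (G1). They are permuted by $g_p$ in cycles whose lengths are the degrees of the irreducible factors of that polynomial. At most $b$ roots remain. Thus a $g_p$-invariant set of size $d$ gives a divisor of $F_p$ of degree in $[d-b,d]$. By (G3),
$$\text{no }d\in[L,N/2]\text{ is the size of an invariant set of every }g_p.\tag{3}$$

If $G$ were intransitive, its smallest orbit would contradict (3). Hence $\chi_A$ is irreducible.

By (G2) and $\ell>b$, a power of each $g_p$ is a cycle of prime length $\ell\ge L$. Suppose that $G$ preserves a partition into blocks of size $d$, with $2\le d\le N/2$. This cycle cannot move a block, since it would then move at least $2\ell$ points. Its support therefore lies in one block, so $d\ge L$. The element $g_p$ preserves that support and hence that block. This holds for every $p$, contradicting (3).

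So $G$ is primitive, and (F6) gives $\mathrm{Alt}(N)\le G$. Since $\eta$ was arbitrary, the theorem follows. ∎

## 5 Conclusion

The adjacency matrix of a dense random graph typically has an irreducible characteristic polynomial with alternating or symmetric Galois group. On such a graph, every sampling set of the minimum possible size permits exact reconstruction, for every bandwidth and frequency support. The argument gives no explicit rate of convergence and does not decide between the two groups. It also leaves open the graph Laplacian and edge probabilities that tend to zero.

## Appendix A: Proof of Proposition 1

Symbols introduced in an appendix are local to it unless cited elsewhere. Here we work over one field $\mathbb F_p$.

Let $\Pr_*$ denote the uniform law on all symmetric matrices. For symmetric $S$, let $|S|$ be the number of nonzero entries above the diagonal. Then $|\mathbb E\,\mathrm e(\operatorname{tr}(SB)/p)|\le\kappa^{|S|}$.

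Let $Y\in\mathbb F_p^{n\times D}$ have rank $D$. Under the trace pairing, the annihilator of $\{B:BY=0\}$ is
$$\mathcal A(Y)=\{YX^\top+XY^\top:X\in\mathbb F_p^{n\times D}\}.$$
Fourier inversion gives, for every $R\in\mathbb F_p^{n\times D}$,
$$\Pr\{BY=R\}\le{\Pr}_*\{BY=R\}\sum_{S\in\mathcal A(Y)}\kappa^{|S|}.\tag{4}$$

If $S\in\mathcal A(Y)$ has rank $\rho$, then $\rho\le2D$ and
$$\dim(\operatorname{col}Y\cap\operatorname{col}S)\ge\rho/2.\tag{5}$$
Indeed, $\ker Y^\top+\ker S$ is totally isotropic for $S$, so its dimension is at most $n-\rho/2$. Taking orthogonal complements gives (5).

**Lemma 2.** *There are $a\in(0,1)$ and $0<\delta\le a/12$ such that, for $0\le\rho\le2\delta n$,*
$$\sum_{S=S^\top,\ \operatorname{rank}S=\rho}\kappa^{|S|}\le p^{(1-a)n\rho/2}.$$

*Proof.* Assume $\rho\ge1$. Put $\theta=1+(p-1)\kappa\in(p/2,p)$, and choose $a$ with $\theta\le p^{1-2a}$. Call a vector *light* if its weight is at most $n/100$. There are at most $e^{0.06n}p^{n/100}\le\theta^{n/2}$ light vectors.

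There are at most $p^{2n\rho}$ matrices of rank $\rho$. For large $C$, those with $|S|>Cn\rho$ therefore contribute at most 1. In any other matrix, the rows that are not light are contained in a set $J$ of exactly $h=C'\rho$ indices. Let $J'$ be the complement of $J$.

Let $\rho_1=\operatorname{rank}S_{J'J'}$, and let $\rho_2$ be the rank of the rows of $S_{JJ'}$ modulo the row space of $S_{J'J'}$. Eliminating a nonsingular principal block of size $\rho_1$ from $S_{J'J'}$ shows that $\rho_1+2\rho_2\le\rho$. Given $\rho_1,\rho_2$, we specify $S$ in four steps.

- Choose $J$ and the positions of the $\rho_1+\rho_2$ basis rows, in at most $n^{h+\rho}$ ways.
- Choose the light basis rows of $S_{J'J'}$, in at most $\theta^{n\rho_1/2}$ ways. By symmetry they determine $S_{J'J'}$.
- Choose the $\rho_2$ basis rows of $S_{JJ'}$. With a factor $\kappa$ for each nonzero entry, these choices contribute at most $\theta^{n\rho_2}$.
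- Choose the other rows of $S_{JJ'}$ and the block $S_{JJ}$, in at most $p^{h\rho+h^2}$ ways.

The sum is thus at most $1+\theta^{n\rho/2}\exp(O(\rho\log n+\rho^2))$. This proves the lemma when $\delta$ is small. ∎

**Relations.** Passing to a subspace of $\mathcal W$ only changes $c_0$, so assume $r\le\delta n$. Put $\mathcal W_l=\sum_{i\le l}M'^i\mathcal W$. Some $1\le l\le2n/r$ satisfies $\dim\mathcal W_l-\dim\mathcal W_{l-1}\le r/2$. Hence the vectors $w\in\mathcal W$ with $M'^lw\in\mathcal W_{l-1}$ form a space of dimension at least $r/2$. Choose $t=\lfloor\delta r/2\rfloor$ independent ones.

For each chosen $w$, write $M'^lw=\sum_{i<l}M'^iw_i$ with $w_i\in\mathcal W$. Set $z_0=w$ and $z_{j+1}=M'z_j-w_{l-1-j}$, so that $z_l=0$. List all these vectors in order of increasing $j$, and delete each one that depends linearly on its predecessors. This leaves independent vectors $y_1,\dots,y_D$ with $D\le tl\le\delta n$. The first $t$ lie in $\mathcal W$, and
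$$y_i\in\mathcal W+\operatorname{span}(M'y_1,\dots,M'y_{i-1}),\qquad M'y_i\in\mathcal W+\operatorname{span}(y_1,\dots,y_D).$$

Fix a linear expression for each $y_i$ as in the first inclusion, taking $y_i$ itself when $i\le t$. Define $Y_i$ recursively by the same expression, with $B$ in place of $M'$ and $\psi_0w$ in place of each $w\in\mathcal W$. Let $Y$ have these columns, and put $W=\psi_0\mathcal W$.

If the extension $\psi$ exists, then $Y_i=\psi y_i$. In that case the event
$$\mathcal E=\{\operatorname{rank}Y=D,\ \operatorname{col}(BY)\subseteq W+\operatorname{col}Y\}$$
occurs. Each $Y_i$ is determined by $BY_1,\dots,BY_{i-1}$, so $\mathcal E$ is a disjoint union of sets of the form $\{BY=R\}$. By (4),
$$\Pr(\mathcal E)\le\sum_S\kappa^{|S|}\,{\Pr}_*\{\mathcal E,\ S\in\mathcal A(Y)\}.\tag{6}$$

**Coincidences.** Fix $S$ of rank $\rho\le2D$ and put $U=W+\operatorname{col}S$. Call step $i$ a *hit* if $Y_1,\dots,Y_i$ are independent and
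$$BY_i\in U+\operatorname{span}(BY_1,\dots,BY_{i-1}).$$
On $\mathcal E$ we have $U+\operatorname{col}(BY)=U+\operatorname{col}Y$, so the number of hits equals $\dim(U\cap\operatorname{col}Y)$. If also $S\in\mathcal A(Y)$, then by (5) this number is at least $j=\max(t,\rho/2)$.

Under $\Pr_*$, given the earlier steps and independence of $Y_1,\dots,Y_i$, the vector $BY_i$ is uniform on an affine space of codimension $i-1$. The target space has dimension at most $4\delta n$. A hit therefore has conditional probability at most $p^{-(1-5\delta)n}$. A union bound over the steps shows that $j$ or more hits have probability at most $p^{-(1-6\delta)nj}$.

Now (6) and Lemma 2 give $\Pr(\mathcal E)\le(2D+1)p^{-ant/2}$. For $r_0$ large this is at most $e^{-c_0rn}$. ∎

## Appendix B: Proof of Proposition 2

**A scale at which entropy stops growing.** Let $\Phi(k,s)$ be the entropy of a sum of $k$ members of the exchangeable family, given $Z$ and $s$ other members. It is nonincreasing in $s$, and $\Phi(2k,s)\ge\Phi(k,s+k)$. The numbers
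$$a_i=\Phi\big(2^i,\,3(K-2^i)\big),\qquad 0\le i\le\log_2K,$$
are therefore nondecreasing. They lie in $[0,n\log m]$, and the last equals $H(X\mid Z)$. Choose $i$ with $a_{i+1}-a_i\le\sigma n$, and put $k=2^i$.

Let $Z'$ consist of $Z$ and $3(K-2k)+k$ members of the family. Let $X_1,X_2,X_3$ be sums over three further disjoint sets of $k$ members. The two monotonicity properties give
$$a_i\le H(X_1\mid Z',X_2,X_3)\le H(X_1\mid Z')\le a_{i+1},\qquad H(X_1+X_2\mid Z')\le a_{i+1}.\tag{7}$$
The same bounds hold with the indices $1,2,3$ permuted.

Put $Z''=(Z',X_1+X_2)$. By (F2) and (7), the conditional laws of $X_1$ and $X_2$ given $Z''$ have expected distance at most $5\sigma n$. Applying (1) to each value of $Z''$ gives a subgroup $\Delta=\Delta(Z'')$ with
$$H(X_1\bmod\Delta\mid Z'')\le C\sigma n,\qquad \mathbb E\log|\Delta|\le a_{i+1}+C\sigma n.\tag{8}$$

**The same subgroup works for the other members.** By (7),
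$$H(X_1\mid Z'',X_3)=H(X_1,X_2\mid Z',X_3)-H(X_1+X_2\mid Z',X_3)\ge2a_i-a_{i+1}.$$
Since $H(X_1+X_3\mid Z'')\le a_{i+1}$, we get $I(X_1+X_3;X_3\mid Z'')\le2\sigma n$. Consequently,
$$H(X_3\bmod\Delta\mid Z'')\le2\sigma n+H(X_3\bmod\Delta\mid Z'',X_1+X_3)\le2\sigma n+H(X_1\bmod\Delta\mid Z'')\le C\sigma n.$$

Call a member of the family *fresh* if it was not used in forming $Z''$ from $Z$. The fresh members are exchangeable given $Z''$, so the last bound holds for every sum of $k$ of them. A difference of two fresh members is a difference of two such sums. It therefore also has conditional entropy $O(\sigma n)$ modulo $\Delta$.

At most $\sigma n+O(K)$ of the $\nu_j$ are not fresh. Encode these and one fresh member in full, and encode the others by differences. This shows that
$$\Theta=\big(Z'',(\nu_j\bmod\Delta)_{j\le n}\big)\quad\text{satisfies}\quad H(\Theta)\le C\sigma n^2.\tag{9}$$

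**The subgroup is large.** As the primes are distinct, $\Delta=\bigoplus_p\Delta_p$. Let $r$ be the largest codimension of a $\Delta_p$, so that $\log[\Gamma:\Delta]\le r\log m$.

For $w\in\Delta_p^\perp$, the $j$th entry of $\psi_pw$ is determined by $\nu_j\bmod\Delta$. Each value of $\Theta$ thus determines $M_p$, the subspace $\Delta_p^\perp$, and the restriction of $\psi_p$ to it. By Proposition 1, that value has probability at most $e^{-c_0(r-r_0)n}$. Hence $H(\Theta)\ge c_0n(\mathbb Er-r_0)$.

Comparison with (9) gives $\mathbb E\log[\Gamma:\Delta]\le C\sigma n$. Together with (8), this yields
$$\log|\Gamma|\le a_{i+1}+C\sigma n\le H(X\mid Z)+C\sigma n.\qquad∎$$

## Appendix C: Proof of Proposition 3

Write $T=T(M)$. Index the characters of $\Gamma$ by $\xi\in\Gamma$, using $\langle\xi,y\rangle=\sum_p\xi_p^\top y_p/p$. Let $\widehat T(\xi)$ be the Fourier coefficients of the indicator of $T$, normalized as averages. Then $|\widehat T(\xi)|\le\tau$ and $\sum_\xi|\widehat T(\xi)|^2\le1$.

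**Step 1: large Fourier coefficients.** Choose $\epsilon_1>0$ so that at most $e^{c_0n/4}$ vectors in each $\mathbb F_p^n$ have weight at most $\epsilon_1n$. Call these vectors *sparse*. Put
$$\epsilon=\min\{c_0/8,\ C_0/2,\ \tfrac12\epsilon_1\log(1/\kappa)\},\qquad \mathcal L=\{\xi:|\widehat T(\xi)|>e^{-\epsilon n}\}.$$
The set $\mathcal L$ is determined by $M$ and has at most $e^{2\epsilon n}$ elements. We claim that
$$\mathbb E\sum_{\xi\in\mathcal L}\big|\mathbb E_u\,\mathrm e(\langle\xi,\varphi(u)\rangle)\big|\le C_1,\tag{10}$$
where $\mathbb E_u$ averages over $u$ alone.

Fix an integer $r_1\ge\max(r_0,4C_0/c_0)$. Consider the event that, for some $p$, there are $r_1$ elements of $\mathcal L$ whose components $\xi_p$ are independent and have sparse images $\psi_p\xi_p$. Apply Proposition 1, with a union bound over $M$, $p$, these elements and their images. The event has probability at most
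$$12\exp\{C_0n+(2\epsilon+c_0/4-c_0)r_1n\}\le12e^{-C_0n}.$$
It therefore contributes at most 12 to (10).

Outside this event, at most $m^{r_1}$ elements of $\mathcal L$ have all of their images sparse. Every other element contributes at most $\kappa^{\epsilon_1n}\le e^{-2\epsilon n}$. This proves (10).

**Step 2: three nearly independent summands.** Let $\sigma>0$ be small, and take $K$ from Proposition 2. Let $X_j$ be the sum of the $j$th consecutive block of $K$ of the $\nu$'s. Let $R_j=\varphi(u^{(j)})$, where the $u^{(j)}$ are new independent copies of $u$. The pairs $W_j=(X_j,R_j)$ are exchangeable given $M$.

The numbers $h_s=H(W_{s+1}\mid M,W_1,\dots,W_s)$ are nonincreasing and lie in $[0,2n\log m]$. Hence some even $s\le\sigma n/K$ satisfies $h_s-h_{s+2}\le4K(\log m)/\sigma$. Put $Z=(M,W_1,\dots,W_s)$.

Let $\Pr^\circ$ be the law under which $Z$ has its true distribution, and $W_{s+1},W_{s+2},W_{s+3}$ are conditionally independent with their true conditional marginals. The relative entropy of the true law with respect to $\Pr^\circ$ is
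$$2h_s-h_{s+1}-h_{s+2}\le C_\sigma:=8K(\log m)/\sigma.$$
By data processing, every event $\mathcal E$ in these variables satisfies
$$\Pr(\mathcal E)\le\frac{C_\sigma+\log2}{\log(1/\Pr^\circ(\mathcal E))}.\tag{11}$$

Let $\mu_Z$ be the conditional law of $X_{s+1}$. Call $x$ *heavy* if $\mu_Z(x)>e^{\epsilon n/2}/|\Gamma|$.

The $\nu_j$ with $j>sK$ are exchangeable given $Z$, because relabeling those nodes in $B$, $\psi$ and all the $u^{(j)}$ leaves $Z$ unchanged. Also $H(Z)\le C_0n+2\sigma n^2\log m$. So Proposition 2 applies, and $\log(|\Gamma|\mu_Z(X_{s+1}))$ has mean at most $C\sigma n$. Its negative part has mean at most 1. By Markov's inequality, we can fix $\sigma=\sigma(\eta)$ so that
$$\Pr\{X_{s+1}\text{ or }X_{s+2}\text{ is heavy}\}\le\eta/3.\tag{12}$$

**Step 3: the sum rarely lies in $T$.** Let $\mathcal E$ be the event that $X_{s+1}+X_{s+2}+R_{s+3}\in T$ and neither $X_{s+1}$ nor $X_{s+2}$ is heavy. Put
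$$\alpha(\xi)=\sum_{x\text{ not heavy}}\mu_Z(x)\,\mathrm e(\langle\xi,x\rangle),\qquad \beta(\xi)=\mathbb E\big[\mathrm e(\langle\xi,R_{s+3}\rangle)\mid Z\big].$$
Parseval's identity gives $\sum_\xi|\alpha(\xi)|^2\le e^{\epsilon n/2}$. As $u^{(s+3)}$ is independent of $(Z,\psi)$, the bound (10) gives $\mathbb E\sum_{\xi\in\mathcal L}|\beta(\xi)|\le C_1$. Treating $\xi\in\mathcal L$ and $\xi\notin\mathcal L$ separately, we obtain
$${\Pr}^\circ(\mathcal E)\le\mathbb E\sum_\xi|\widehat T(\xi)|\,|\alpha(\xi)|^2|\beta(\xi)|\le C_1\tau+e^{-\epsilon n/2}.$$
By (11), we can fix $\tau$ so that $\Pr(\mathcal E)\le(1-q)^{2K}\eta/3$ for large $n$.

**Step 4: return to $u$.** Let $J$ be the $2K$ indices in blocks $s+1$ and $s+2$. Then
$$X_{s+1}+X_{s+2}+R_{s+3}=\varphi(u'),\qquad u'=u^{(s+3)}+\mathbf 1_J.$$
Condition on the event that $u^{(s+3)}$ vanishes on $J$. This event has probability $(1-q)^{2K}$ and is independent of the event in (12). So the conditional probability that $\varphi(u')\in T$ is at most $2\eta/3$.

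Under this conditioning, $u'$ is a $0/1$ vector independent of $(B,\psi)$, and its weight has law $2K+\mathrm{Bin}(n-2K,q)$. By exchangeability, for a fixed $0/1$ vector $v$ the probability that $\varphi(v)\in T$ depends only on the weight of $v$. The total variation distance between $2K+\mathrm{Bin}(n-2K,q)$ and $\mathrm{Bin}(n,q)$ tends to zero. Hence $\Pr\{\varphi(u)\in T\}\le2\eta/3+o(1)$. ∎

## Appendix D: Proof of Proposition 4

Fix $p$, and regard $\mathbb F_p^n$ as an $\mathbb F_p[x]$-module through $B$.

**Factors of large degree.** Suppose that $(\mathbb F_p[x]/P)^2$ embeds in this module, with $\deg P\ge\log^2n$. Let $\lambda$ be a root of $P$, and let $B_j$ be the leading $j\times j$ submatrix of $B$. At some step, the nullity of $B_j-\lambda$ rises from 1 to 2. The column added at that step is orthogonal to $\ker(B_j-\lambda)$. By conjugation it is orthogonal to $\ker P(B_j)$, which has dimension at least $\deg P$.

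A Bernoulli vector lies in a given subspace of codimension $d$ with probability at most $\max(q,1-q)^d$. This is Odlyzko's bound [20], obtained by conditioning on all but $d$ suitable coordinates. Each $\chi_{B_j}$ has at most $n$ irreducible factors. So such a $P$ exists with probability at most $n^2\max(q,1-q)^{\log^2n}=o(1)$.

**A moment bound.** Let $E$ be monic of degree $d$, and suppose that $D=td\le\log^3n$. Let $J$ be block diagonal with $t$ copies of the companion matrix of $E$. Embeddings of $(\mathbb F_p[x]/E)^t$ correspond to matrices $Y$ of rank $D$ with $BY=YJ$. We bound their expected number by (4). The probability $\Pr_*\{BY=YJ\}$ equals $p^{-nD+D(D-1)/2}$ if $Y^\top YJ$ is symmetric, and is zero otherwise.

For $S$ of rank $\rho\ge1$, a uniform $Y$ has rank $D$ and satisfies (5) with probability at most $p^{D^2-(n-\rho)\rho/2}$. By Lemma 2, the terms with $S\ne0$ contribute at most $\sum_{\rho\ge1}p^{4D^2-an\rho/2}=o(1)$.

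The term $S=0$ is at most
$$\sum_{\Omega=-\Omega^\top}\mathbb E_Y\,\mathrm e\big(\operatorname{tr}(\Omega Y^\top YJ)/p\big)=\sum_{\Omega=-\Omega^\top}\big(\mathbb E_{y\in\mathbb F_p^D}\,\mathrm e(y^\top J\Omega y/p)\big)^n.$$
A summand equals 1 if $J\Omega=\Omega J^\top$. Otherwise it has modulus at most $p^{-n/2}$. For a single companion block, the solutions of this matrix equation form a $d$-dimensional space of symmetric matrices [21]. Thus there are $p^{dt(t-1)/2}$ antisymmetric solutions in all. The expected number of embeddings is at most $2p^{dt(t-1)/2}$.

If one embedding exists, there are at least $|\mathrm{GL}_t(\mathbb F_p[x]/E)|\ge p^{dt^2}(1-1/p)^{dt}$ of them. It follows that
$$\Pr\{(\mathbb F_p[x]/E)^t\text{ embeds}\}\le2p^{-td}\qquad(t\ge2).\tag{13}$$
Taking $t=1$ and $E=P$ gives $\Pr\{P\mid h\}\le2/(p^{\deg P}-1)$ for $\deg P\le\log^2n$.

**Regularity.** The last bound shows that $\sum_{P\mid h}\deg P\cdot p^{-\deg P}$ has bounded expectation, since the factors of degree above $\log^2n$ contribute at most $np^{-\log^2n}$.

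Let $h=E_1,E_2,\dots$ be the invariant factors, with $E_{i+1}\mid E_i$, and fix an integer $b\ge2$. If $n-\deg h>b^2$, then either there are more than $b$ invariant factors or $\deg E_2>b$. Outside the event of probability $o(1)$ treated above, one of the following then embeds:

- $(\mathbb F_p[x]/P)^b$, with $\deg P<\log^2n$;
- $(\mathbb F_p[x]/E)^2$, with $b<\deg E\le b+\log^2n$.

By (13), these events have total probability $O(p^{1-b})$. Markov's inequality and a union bound over $p$ complete the proof. ∎

## Appendix E: Proof of Proposition 5

The *type* of a polynomial is the multiset of pairs (degree, multiplicity) of its irreducible factors. Let $\mathsf U_{n'}$ be the law of the type of a uniform monic polynomial of degree $n'$. Constants in this appendix may depend on $b_0$ and $\tau$.

**Lemma 3.** *Let $M$ be $b_0$-regular, and let $y_p$ be uniform. There are a constant $b_1$ and an event $\mathcal R_p$ of probability at least $1-\tau/48$ on which $F_p=gf$ with $\deg g\le b_1$. Moreover, for every set $\mathcal T$ of types,*
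$$\Pr\{\mathcal R_p,\ \operatorname{type}f\in\mathcal T\}\le C\max_{N-b_1\le n'\le N}\mathsf U_{n'}(\mathcal T)+e^{-cn}.$$

*Proof.* By Lemma 1, $\mathbb F_p^n=V_1\perp V_2$, where $V_1=\mathbb F_p[M_p]v$ has minimal polynomial $h$ and $\dim V_2\le b_0$. Let $E$ be the characteristic polynomial on $V_2$. Write $y_p=w(M_p)v+z$, with $w$ uniform modulo $h$ and $z\in V_2$ independent of $w$. Define polynomials $\alpha,\beta$ by
$$v^\top(x-M_p)^{-1}v=\alpha/h,\qquad z^\top(x-M_p)^{-1}z=\beta/h.$$
Nondegeneracy of $V_1$ makes $\alpha$ a unit modulo $h$. The Schur complement formula gives
$$F_p=Ef_0,\qquad f_0=xh-\beta-(\alpha w^2\bmod h).$$

Put $f_1=f_0+th$, with $t\in\mathbb F_p$ uniform and independent. Any event for $f_0$ is at most $p$ times as likely as the same event for $f_1$. Given its residue modulo $h$, the polynomial $f_1$ is uniform among monic polynomials of degree $\deg h+1$.

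By regularity, $\mathbb E\deg\gcd(w,h)\le2b_0$. Let $\mathcal R_p$ be the event that this degree is at most $96b_0/\tau$. Condition on $z$ and on such a value of the gcd. For $P^e\,\|\,h$, let $j$ be the exponent of $P$ in the gcd. Call $P$ *exceptional* if $P\mid E$ or $j>0$. For each exceptional $P$, condition also on $w\bmod P^{\min(e,j+1)}$.

The residues of $f_1$ modulo the different $P^e$ remain independent. As $p$ is odd, Hensel's lemma gives their laws.

- If $P$ is exceptional, the residue is uniform in one class modulo $P^{\min(e,2j+1)}$.
- Otherwise $P^e\mid\beta$, and the residue is uniform among units with a prescribed quadratic character modulo $P$.

Let $Q$ be the product of the moduli in the first case. Its degree is at most $b_0+3\deg\gcd(w,h)$. The polynomial $g_1=\gcd(f_1,Q)$ is fixed by the conditioning. Set $g=Eg_1$ and $f=f_0/g_1$.

The quotient $f_1/g_1$ is uniform among the monic polynomials of degree $n'=N-\deg g$ that lie in one coset of a subgroup of $(\mathbb F_p[x]/h')^\times$. Here $h'$ is the product of $Q/g_1$ and the nonexceptional $P$, so $\deg h'<n'$. The subgroup has index $e^{o(n)}$, because $h$ has $O(n/\log n)$ distinct irreducible factors. By regularity, units make up a fraction at least $e^{-2b_0}$ of the residues modulo $h'$.

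Expand the indicator of the coset in characters. The principal character contributes at most $e^{2b_0}\mathsf U_{n'}(\mathcal T)$. For a nonprincipal $\vartheta$, the character sums over individual types are the coefficients of
$$\prod_P\Big(1+\sum_{e\ge1}t_{\deg P,e}\,\vartheta(P)^e\zeta^{e\deg P}\Big)$$
in the formal variables $t_{d,e}$ and $\zeta$. Take the logarithm. Apply (F3) to the terms linear in $\vartheta(P)$, and bound the others trivially. At $\zeta=1/(2\sqrt p)$, the absolute values of its coefficients sum to at most
$$(n+2)\sum_{d\ge1}\frac{2^{-d}}d+\sum_{d\ge1}\sum_{i\ge2}p^d\,2^i\zeta^{di}=(n+2)\log2+O(1).$$
After exponentiating, the sum of $\vartheta$ over monic polynomials of degree $n'$ with type in $\mathcal T$ is $O(2^n(2\sqrt p)^{n'})$. Dividing by $p^{n'}$ leaves $O((4/\sqrt p)^n)$. Since $p\ge17$, the sum over the $e^{o(n)}$ characters is exponentially small. ∎

We now verify the three properties on the intersection of the events $\mathcal R_p$. This intersection has probability at least $1-\tau/4$.

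**(G1).** If the repeated factors of a polynomial have total degree above $b_2$, counted with multiplicity, then it is divisible by the square of a polynomial of degree at least $b_2/3$. Under $\mathsf U_{n'}$ this has probability $O(p^{-b_2/3})$. By Lemma 3, for large $b_2$, (G1) holds with $b=2b_1+b_2$ except with probability $\tau/4$.

**(G2).** For a uniform polynomial, count the irreducible factors whose degree is a prime in $[\log^2n,\sqrt n]$. The relevant divisibility events are pairwise independent. The expected count is $(1+o(1))\sum_\ell1/\ell$, summed over these primes, which tends to infinity. So such a factor exists with probability $1-o(1)$.

The probability that such a factor, of degree $\ell$, is accompanied by another factor of degree divisible by $\ell$ is $O(\sum_{\ell\ge\log^2n}\ell^{-2}\log n)=o(1)$. By Lemma 3, for any fixed $L$, (G2) fails with probability $o(1)$.

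**(G3).** Let $4b\le d\le N/2$. A divisor of $F_p$ with degree in $[d-b,d]$ gives a divisor of $f$ with degree in $[d-2b,d]$. By Lemma 3 and (F4), applied to the complementary divisor if necessary, this has probability $O(d^{-0.086})$.

The twelve components $y_p$ are independent, and $12\cdot0.086>1.03$. So (G3) fails with probability $O(\sum_{d\ge L}d^{-1.03})$, which is at most $\tau/4$ for large $L$.

The total failure probability is at most $3\tau/4+o(1)$. ∎

## References

[1] A. Hashemi, R. Shafipour, H. Vikalo, G. Mateos, "Towards accelerated greedy sampling and reconstruction of bandlimited graph signals," arXiv:1807.07222.

[2] S. Chen, R. Varma, A. Sandryhaila, J. Kovačević, "Discrete signal processing on graphs: Sampling theory," *IEEE Trans. Signal Process.*, 2015.

[3] T. Tao, "An uncertainty principle for cyclic groups of prime order," *Math. Res. Lett.*, 2005.

[4] T. Tao, V. Vu, "Random matrices have simple spectrum," *Combinatorica*, 2017.

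[5] H. Nguyen, T. Tao, V. Vu, "Random matrices: tail bounds for gaps between eigenvalues," *Probab. Theory Related Fields*, 2017.

[6] T. Emmrich, "Chebotarëv's nonvanishing minors for eigenvectors of random matrices and graphs," arXiv:2304.12075.

[7] S. Eberhard, "The characteristic polynomial of a random matrix," *Combinatorica*, 2022.

[8] A. Ferber, V. Jain, A. Sah, M. Sawhney, "Random symmetric matrices: rank distribution and irreducibility of the characteristic polynomial," *Math. Proc. Cambridge Philos. Soc.*, 2023.

[9] S. O'Rourke, P. M. Wood, "Low-degree factors of random polynomials," *J. Theoret. Probab.*, 2019.

[10] L. Bary-Soroker, G. Kozma, "Irreducible polynomials of bounded height," *Duke Math. J.*, 2020.

[11] W. T. Gowers, B. Green, F. Manners, T. Tao, "On a conjecture of Marton," *Ann. of Math.*, 2025.

[12] W. T. Gowers, B. Green, F. Manners, T. Tao, "Marton's conjecture in abelian groups with bounded torsion," arXiv:2404.02244.

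[13] A. Broder, E. Shamir, "On the second eigenvalue of random regular graphs," *FOCS*, 1987.

[14] P. Raghavendra, N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *SODA*, 2012.

[15] M. M. Wood, "The distribution of sandpile groups of random graphs," *J. Amer. Math. Soc.*, 2017.

[16] M. Rosen, *Number Theory in Function Fields*, Springer, 2002.

[17] P. Meisner, "Erdős' multiplication table problem for function fields and symmetric groups," arXiv:1804.08483.

[18] H. Nguyen, "On the least singular value of random symmetric matrices," *Electron. J. Probab.*, 2012.

[19] J. D. Dixon, B. Mortimer, *Permutation Groups*, Springer, 1996.

[20] A. M. Odlyzko, "On subspaces spanned by random selections of ±1 vectors," *J. Combin. Theory Ser. A*, 1988.

[21] O. Taussky, H. Zassenhaus, "On the similarity transformation between a matrix and its transpose," *Pacific J. Math.*, 1959.
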